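# Entropic Inequalities Decide Every Finite Causal Compatibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Linear inequalities between entropies are a standard tool for rejecting causal structures with hidden variables, and are regarded as necessary conditions only. We show that they are also sufficient when applied to suitable variables simulated from the data. The result covers every directed acyclic graph with finite observed alphabets, mediators included. It also covers families of interventions, missing or coarsened data, bounds on the cardinality of hidden variables, and restrictions on the mechanisms. Mediators are a real obstacle: we give a binary distribution that violates the instrumental inequality but passes every linear test in entropies and conditional unique informations, whatever features are computed downstream of the observed nodes. We remove the obstacle with a zero-knowledge construction. From one observation it simulates a transcript, which a prescribed graph of independent common causes can generate exactly when the data fit the original hypothesis. The entropies of the functions of two transcripts and four fair coins then decide compatibility. In particular, entropic inequalities determine the sharp bounds on every counterfactual probability.

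**Keywords:** causal compatibility; hidden variables; mediators; common ancestors; entropic inequalities; unique information; copy lemma; zero knowledge

**MSC:** 62H22; 62D20; 94A15; 94A17

## 1. Introduction

A causal hypothesis restricts the distribution of the observed variables, and a basic task of causal inference is to decide whether data respect these restrictions [1]. With hidden variables, conditional independencies capture only some of them. The instrumental graph has arrows $V_1\to V_2\to V_3$ and a hidden common cause of $V_2$ and $V_3$. It implies no independence among its observed variables, yet it imposes Pearl's inequality [2]:

$$\sum_{v_3}\max_{v_1}P(v_2,v_3\mid v_1)\le 1 . \tag{1}$$

Such constraints have been sought in two spaces. In the space of probabilities, complete methods exist. They include the inflation hierarchy [3,4], polynomial programming [5] and, for a class of graphs, polytope computations [6]. In the space of entropies, the constraints are linear and hold for all alphabets at once [7,8]. Steudel and Ay [9] obtained a family of them by comparing the information that groups of variables carry about a target. Chicharro and Nguyen [10] extended these groups-decomposition inequalities to conditioning sets, hidden groups and unique information, and asked how their power relates to that of complete methods such as inflation. Further inequalities come from non-Shannon inequalities [11] and from minimizing information over distributions with shared marginals [12].

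All these entropic conditions are necessary, and they can be far from sufficient. In Bell's causal structure, the entropies of the observed variables detect no nonclassical distribution [13]. Chaves [14] obtained sufficiency for certain scenarios with binary outcomes, by mixing the data with a classical distribution and post-selecting on the settings. That approach has limitations with more outcomes [15]. Thakor, Chan and Grant [16] showed that the entropies of the binary functions of a variable determine its distribution. Their reconstruction is nonlinear, however. Linear inequalities cannot distinguish an entropy vector from a limit of rescaled entropy vectors of much larger systems.

In this work, we prove that linear entropic inequalities decide every finite causal compatibility problem. The argument has three parts.

1. We show that adding features downstream of the observed nodes does not suffice for the instrumental graph, even if unique information terms are allowed (Proposition 1). Over many samples, a mediator can carry a coded message.
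2. We add variables that depend on the *hidden* nodes, but are encrypted so that their joint law can be simulated from the data. This turns any finite compatibility problem into one about independent common causes, with no arrows between observed variables (Theorem 1).
3. We show that the entropies of a fixed set of features decide the transformed problem, and hence the original one (Theorem 2).

The features are explicit. They depend neither on the distribution being tested nor on which hidden common causes are hypothesized.

Section 2 collects the background, Section 3 presents the results, and Section 4 discusses their scope. The longer proofs are in Appendices A and B.

## 2. Previous Work on Information Inequalities and Causal Models Used in the Proofs

### 2.1. Almost Entropic Polymatroids

Logarithms are to base 2. A set function $H$ on a finite set of *elements* is an *almost entropic polymatroid* if it is a limit of positive multiples of entropy functions of finite random variables. We use the usual notation for conditional entropy, mutual information and independence ($\perp$). We write $A\preceq B$, and say that $B$ determines $A$, if $H(A|B)=0$. We write $A\equiv B$ if each determines the other.

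Almost entropic polymatroids satisfy all Shannon inequalities, including data processing. They also satisfy the copy lemma of Zhang and Yeung [17,18]; see [19] for the almost entropic form.

**Lemma 1.** *(Copy lemma): Let $A,B$ be sets of elements of an almost entropic polymatroid. There is an almost entropic extension by new elements $A'$ such that $(A',B)$ has the same joint entropies as $(A,B)$, and $A'$ is independent of all the old elements given $B$.*

We call $A'$ a *copy of $A$ over $B$*. Any argument from Shannon inequalities and Lemma 1 can be run conditionally on a fixed set, by adding that set to each base $B$.

### 2.2. Unique Information

The conditional unique information [10,20] is

$$I(Y;A\backslash\backslash B\,|\,Z)=\min_Q I_Q(Y;A\,|\,B,Z), \tag{2}$$

where $Q$ ranges over the laws with the given marginals on $(Y,A,Z)$ and $(Y,B,Z)$. The unconditional measure is additive over independent systems [20,21]. The minimization in (2) separates over the values of $Z$, so the conditional measure is additive too.

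### 2.3. Common-Cause Graphs and Causal Specifications

In a *model* on a directed acyclic graph (DAG), each node is a function of its parents and of its own independent noise. A *common-cause graph* $N$ has hidden roots, called *sources*, and observed nodes whose parents are all sources. For given finite observed alphabets, $\mathcal M(N)$ denotes the set of observed laws of its models.

**Lemma 2.** *(Finite sources [22]): Every law in $\mathcal M(N)$ has a model whose sources are finite, with sizes bounded in terms of $N$ and the observed alphabets. Hence $\mathcal M(N)$ is compact.*

The noise of a node can also be taken finite and absorbed into one of its sources, after adding a private source if it has none. We may therefore assume that the observed nodes are deterministic.

A *specification* $(N,\varphi)$ consists of a common-cause graph $N$ on variables $F_1,\dots,F_n$ with finite alphabets $\mathcal F_i$, and a *readout* $\varphi:\mathcal F\to\mathcal O$, where $\mathcal F=\prod_i\mathcal F_i$. Only $O=\varphi(F)$ is recorded. A law $P$ on $\mathcal O$ is *compatible* with the specification if it is the law of $\varphi(F)$ for some law of $F$ in $\mathcal M(N)$.

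The response-function representation [5,23] puts the following problems in this form.

* **Any DAG with finite observed alphabets.** Hidden nodes can be made roots by substituting their equations into those of their children [24]. Let $F_i$ be the table giving $V_i$ as a function of its observed parents. It depends only on the hidden parents and the noise of $V_i$. The readout solves the equations in causal order.
* **Several experiments.** Add a regime index $F_0$ that shares no source with the other variables. The readout returns $F_0$ and the outcome under the corresponding intervention. In $P$, the index is uniform and the conditional laws are the experimental distributions.
* **Incomplete records.** The readout may omit or merge values. It may return a blank for unselected units, if the selection rate is known.
* **Hidden variables of bounded cardinality.** These are given response tables, and the readout omits them.
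* **Restrictions on a mechanism,** such as monotonicity. These shrink the alphabet $\mathcal F_i$.

### 2.4. Entropic Tests

An inequality $\sum_A c_AH(A)\le0$, summed over nonempty sets of observed nodes of a DAG, is *valid* for that DAG if it holds in every model, for all finite observed alphabets. We use the same term for homogeneous linear inequalities that also contain terms of the form (2). A test rejects the DAG when the data violate a valid inequality.

## 3. Results

### 3.1. Downstream Features Do Not Suffice with Mediators

A *downstream extension* of a DAG $G$ consists of finitely many disjoint copies of $G$ and some new observed nodes. No new arrow enters a copy of $G$ or leaves a hidden node. Such a graph describes an analyst who processes several independent observations with the help of random numbers.

**Proposition 1.** *(An incompatibility that downstream features cannot detect): Let $V_1$ be a fair bit, and let $V_3$ be $V_1$ flipped independently with probability $1/4$. Let $V_2$ be independent of both, with $P(V_2=0)=3/4$ and $P(V_2=1)=1/4$. This law is incompatible with the instrumental graph. Nevertheless, in any downstream extension and with any finite-valued mechanisms for the new nodes, it satisfies every valid linear inequality in entropies and conditional unique informations.*

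**Proof.** For $v_2=0$, the left side of (1) is $9/8$. The second assertion is proved in Appendix A. □

The reason is that $H(V_2)>I(V_1;V_3)$. Over many samples, the string of values of $V_2$ can carry a coded message from $V_1$ to $V_3$, as in channel synthesis [25]. Inequalities valid for all alphabets must tolerate such block models. To exclude them, a test has to certify that $V_3$ is read from a response table, although that table is never observed.

### 3.2. Reduction of Every Specification to a Common-Cause Graph

By definition, the compatible laws form a linear projection of $\mathcal M(N)$. A representation of this kind is how inflation handles general DAGs [4]. It does not give an entropic test, because the entropies of the $F_i$ are unknown. We now replace the projection by a section.

Identify each $\mathcal F_i$, and also $\mathcal O$, with a cyclic group. Given an observation $O$, draw the following uniformly and independently:

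* two bits $\alpha,\beta$;
* a point $Z=(Z_1,\dots,Z_n)\in\mathcal F$;
* pairs $M_i=(M_i^0,M_i^1)\in\mathcal F_i^2$, for $1\le i\le n$;
* a table $M_0:\mathcal F\to\mathcal O$.

Put $D=(Z,D_0,D_1,\dots,D_n)$, where

$$D_i=M_i^\beta-\alpha Z_i\quad(i\ge1),\qquad
D_0=\begin{cases}M_0-\alpha\,\varphi(\,\cdot-Z)&\text{if }\beta=0,\\ M_0(Z)-\alpha\,O&\text{if }\beta=1.\end{cases} \tag{3}$$

The *transcript* is the tuple $(M_1,\dots,M_n,M_0,D,O,\alpha,\beta)$. Its law $P^*$ depends linearly on the law $P$ of $O$.

Define a common-cause graph $N^*$ on these $n+5$ variables. Its sources are those of $N$, together with new sources $U'_1,\dots,U'_n,U_\alpha,U_\beta$.

| Variable | Parents in $N^*$ |
|---|---|
| $M_i$, $i\ge1$ | the sources of $F_i$ in $N$, $U_i'$ and $U_\alpha$ |
| $M_0$ | all sources except $U_\beta$ |
| $D$ | all sources except $U_\alpha$ |
| $O$ | all sources except $U_\alpha$ and $U_\beta$ |
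| $\alpha$ | $U_\alpha$ |
| $\beta$ | $U_\beta$ |

**Theorem 1.** *(Transcript reduction): A law $P$ is compatible with $(N,\varphi)$ if and only if $P^*\in\mathcal M(N^*)$.*

**Proof.** Suppose that $P$ is compatible, and take a model for $F$. Place in $U_i'$ the noise of $F_i$, a uniform shift $\xi_i\in\mathcal F_i$ and a uniform pad $K_i\in\mathcal F_i^2$. Place a uniform table $K_0:\mathcal F\to\mathcal O$ in $U'_1$. Let $U_\alpha=\alpha$ and $U_\beta=\beta$ be fair bits. All these choices are independent. Define

$$w_i=(w_i^0,w_i^1)=(\xi_i,\ \xi_i+F_i),\qquad w_0=\varphi(\,\cdot-\xi).$$

Set $M_i=K_i+\alpha w_i$ for $0\le i\le n$, and put $O=\varphi(F)$ and $Z=\xi+\beta F$.

Given $(F,\alpha,\beta)$, the variables $Z,M_0,\dots,M_n$ are independent and uniform. Hence (3) produces the law $P^*$. Moreover, (3) gives $D_i=K_i^\beta$ for $i\geq 1$, while $D_0$ equals $K_0$ or $K_0(Z)$ according to $\beta$. Thus $D$ does not depend on $U_\alpha$, and every variable is a function of its parents in $N^*$.

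Conversely, take a model of $P^*$ on $N^*$ with finite sources and deterministic nodes. Discard source values of probability zero. The sources are independent, so (3) now holds for every combination of their values.

Choose values $a_0,a_1$ of $U_\alpha$ that give $\alpha=0,1$, and values $b_0,b_1$ of $U_\beta$ that give $\beta=0,1$. As functions of the remaining sources, define

$$w_i=M_i\big|_{U_\alpha=a_1}-M_i\big|_{U_\alpha=a_0}\quad(0\le i\le n),\qquad F_i=w_i^1-w_i^0\quad(1\le i\le n).$$

Write $w^j=(w_1^j,\dots,w_n^j)$. Changing $U_\alpha$ leaves $D$, and in particular $Z$, unchanged. Subtracting the instances of (3) for $a_1$ and $a_0$ therefore gives

$$\begin{aligned}
&w^0=Z,\quad w_0=\varphi(\,\cdot-Z) &&\text{when }U_\beta=b_0,\\
&w^1=Z,\quad w_0(Z)=O &&\text{when }U_\beta=b_1 .
\end{aligned}$$

Neither $O$ nor any $w_i$ depends on $U_\beta$. Eliminating $Z$ from each line yields

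$$O=w_0(w^1)=\varphi(w^1-w^0)=\varphi(F).$$

Each $F_i$ depends only on its sources in $N$ and on $U_i'$, which serves as its noise. Hence $P$ is compatible. □

The ingredients come from zero-knowledge proofs [26]. Extraction from two challenges is as in Schnorr's protocol [27], the use of separated responders follows [28], and $w_0$ is a one-time truth table [29]. The zero-knowledge property is what allows the analyst to simulate the transcript without knowing any counterfactual. The missing arrows of $N^*$ force every explanation of the transcript to contain the counterfactuals nonetheless.

One consequence is that the question studied by Steudel and Ay [9] contains all finite compatibility problems.

**Corollary 1.** *(Universality of common-ancestor inference): For each source $U$ of $N^*$, let $\mathbf A_U$ be the group of transcript variables that are not children of $U$. Then $P$ is incompatible with $(N,\varphi)$ if and only if every DAG model generating $P^*$ has a node that is an ancestor of all these groups.*

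**Proof.** The graph $N^*$ has no such node, so a compatible $P$ has a model without one. Conversely, take any model without one. Assign the noise of each node to some $U$ for which that node is not an ancestor of $\mathbf A_U$. Each transcript variable is then a function of the noise assigned to its parents in $N^*$. Hence $P^*\in\mathcal M(N^*)$, and Theorem 1 applies. □

### 3.3. Completeness of Entropic Inequalities

Let $N$ be a common-cause graph on $X=(X_1,\dots,X_n)$, and let $P$ be a law of $X$. The *base variables* are:

* $X_1,\dots,X_n$;
* an independent second observation $X'$ with law $P$;
* an independent fair bit $C$;
* an independent uniform $\omega\in\{0,1\}^3$.

For every set of base variables and every partition of its joint alphabet, introduce a *feature* that reports the block containing the observed value.

The DAG $N^+$ is obtained from $N$ by adding $X'$, $C$ and $\omega$ as observed roots, and adding each feature as a child of its set of base variables. Let $h_P$ be the vector of joint entropies of the base variables and features. A valid inequality for $N^+$ must hold for arbitrary mechanisms, so it makes no assumption about how the features were computed.

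**Proposition 2.** *(Recovering common causes from entropies): Each of the following conditions is equivalent to $P\in\mathcal M(N)$.*

*(a) The vector $h_P$ satisfies every linear entropic inequality valid for $N^+$.*

*(b) The vector $h_P$ extends to an almost entropic polymatroid on all nodes of $N^+$ in which the roots are mutually independent and each $X_i$ is determined by its sources.*

**Proof.** See Appendix B. □

The idea is to read probabilities as conditional entropies. If a fair bit is revealed exactly when $X\ne x$, its remaining entropy is $P(x)$. We show that the corresponding conditional entropies in *any* almost entropic extension are the probabilities of a joint distribution, and that independent copies of $X$ remain independent in that distribution.

Combining the two constructions gives the main result.

**Theorem 2.** *(Completeness): Let $(N,\varphi)$ be any specification and $P$ any law on $\mathcal O$. Put $G^+=(N^*)^+$ and $h=h_{P^*}$. The following are equivalent.*

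*(i) $P$ is compatible with $(N,\varphi)$.*

*(ii) $h$ satisfies every linear entropic inequality valid for $G^+$.*

*(iii) $h$ satisfies every inequality valid for $G^+$ of the form*

$$\sum_i w_i\,I(\mathbf Y;\mathbf A_i\mid\mathbf Z_i)\le H(\mathbf Y),\qquad w_i\ge0, \tag{4}$$

*where $\mathbf Y$, $\mathbf A_i$ and $\mathbf Z_i$ are sets of observed nodes.*

*(iv) $h$ extends to an almost entropic polymatroid on all nodes of $G^+$ in which the roots are mutually independent and every other node is determined by its parents.*

**Proof.** Apply Theorem 1, and then Proposition 2 to $N^*$ and $P^*$. This shows that (i), (ii) and (iv) are equivalent, since the features are already determined by their parents under $h$. Clearly (ii) implies (iii).

For the converse, let $\sum_Ac_AH(A)\le0$ be valid and nonzero. Some coefficient is negative, because the observed nodes may be independent fair bits. Let $\mathbf Y$ be the set of all observed nodes. Substitute $H(A)=I(\mathbf Y;A)$ in the positive terms, and $H(A)=H(\mathbf Y)-I(\mathbf Y;\mathbf Y|A)$ in the negative terms. After normalization, the inequality has the form (4). □

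Inequality (4) has the groups-decomposition form of [10], except that each group has its own conditioning set. Condition (iv) says that unconditional information inequalities, together with the elementary constraints of the graph, already suffice.

For example, the distribution of Proposition 1 violates a valid inequality for $G^+$, although it passes every test in every downstream extension. The theorem also applies to questions of identification.

**Corollary 2.** *(Sharp bounds): Fix a specification, observational or experimental data, and a counterfactual event, meaning a subset of $\mathcal F$. Add a regime whose readout is the indicator of the event, and assign it the law $\mathrm{Bernoulli}(\theta)$. Some model reproduces the data and gives the event probability $\theta$ if and only if the enlarged problem satisfies condition (ii) of Theorem 2.*

**Proof.** The regime index is independent of $F$. Compatibility of the enlarged problem therefore means that one law of $F$ produces both the data and the probability $\theta$. □

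## 4. Discussion

We have shown that passing from probabilities to linear entropic inequalities need not lose any inferential power. What matters is the choice of variables. Those of Theorem 2 give the same verdict as inflation or polynomial programming on every finite problem.

The results also clarify two extensions proposed in [10]. Unique information terms, like any downstream features, cannot detect the incompatibility in Proposition 1. Access to the hidden variables can detect it. In [10], that access comes from placing hidden variables in the groups and removing them by data processing. Here it comes from giving them encrypted children, whose joint law with the data is known exactly.

The theorem concerns what entropic tests can detect in principle. The feature set is very large, the proof uses non-Shannon arguments, and we give no bound on the sample size needed. We treat only classical causes and finite response alphabets.

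Theorem 1 may be useful apart from entropies. Any test designed for independent common causes can be applied to the transcript, and thereby becomes a test for graphs with mediators, for combined experiments and for incomplete data. It remains open which small sets of features are effective for particular graphs, and exactly which distributions pass all downstream tests when mediators are present.

## Appendix A. Proof of Proposition 1

We construct an instrumental model on strings of length $k$. Put $\ell=\lceil0.6k\rceil$. The hidden cause consists of three independent parts:

* a uniformly random subset $J$ of the $k$ positions;
* a string of $k$ fair bits;
* a codebook of $2^\ell$ independent words, each with independent $\mathrm{Bernoulli}(1/4)$ entries.

Let $V_1$ be uniform. Its restriction to $J$, truncated or padded to length $\ell$, selects a codeword, which is $V_2$. The node $V_3$ finds the first index with that codeword. It writes the decoded bits on $J$ and the shared fair bits elsewhere.

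Suppose first that $V_3$ used the true values of $V_1$ on $J$. The joint law would then be exactly $P^{\otimes k}$, because the selected codeword is independent of $V_1$, $J$ and the fair bits.

The actual $V_3$ differs from this only if $|J|>\ell$ or another codeword equals $V_2$. The first event has vanishing probability. The entropy of $\mathrm{Bernoulli}(1/4)$ exceeds $0.8$, so with probability tending to one, $V_2$ is a word of probability at most $2^{-0.7k}$. A collision then has probability at most $2^{\ell-0.7k}$. Thus the model is within total variation $o(1)$ of $P^{\otimes k}$.

Use this model in each copy of the instrumental graph, and apply the mechanisms of the new nodes position by position. If $\widetilde P$ denotes the extended data law, we obtain a model of the extension within total variation $\delta_k=o(1)$ of $\widetilde P^{\otimes k}$. The alphabets have size $2^{O(k)}$, so corresponding entropies differ by $O(\delta_kk+1)=o(k)$.

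The same holds for unique information (compare [21]). Let $p,p'$ be at total variation distance $\delta$, and let $Q$ be feasible in (2) for $p$. Multiply $Q(y,a,b,z)$ by

$$\min\Big\{1,\frac{p'(y,a,z)}{p(y,a,z)}\Big\}\;\min\Big\{1,\frac{p'(y,b,z)}{p(y,b,z)}\Big\}.$$

This removes mass at most $2\delta$, and leaves both constrained marginals below those of $p'$. The two deficits have the same $(y,z)$-marginal, so they can be coupled given $(y,z)$ and added back. The result is feasible for $p'$ and within $2\delta$ of $Q$. Exchanging $p$ and $p'$ shows that the two minima differ by $o(k)$.

Finally, apply a valid inequality to the block model, divide by $k$, and let $k\to\infty$. By additivity, the inequality holds for $\widetilde P$. □

## Appendix B. Proof of Proposition 2

Throughout this appendix we work in almost entropic polymatroids.

### B.1. Frames and Sections

Write the points of $\{0,1\}^3$ as $rts$, and identify partitions of this set with functions on it. Let $\pi\vee\sigma$ denote the common refinement, and $\top$ the partition into points. Let $R,T,S$ be the three coordinates, and put $B^j=(t,\ r\cdot\mathbf 1[t=j])$ for $j=0,1$. Under the uniform law,

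$$B^0\vee B^1=R\vee T,\qquad B^0\perp B^1\mid T .$$

A *frame* is a family of elements, one for each partition $\pi$, with the same joint entropies as the variables $\pi(\omega)$. We denote each element by its partition.

A *section* $W$ assigns to each $\pi$ a set of elements $W_\pi$ such that

$$W_\pi\preceq\pi,\qquad W_{\pi\vee\sigma}\equiv(W_\pi,W_\sigma).$$

The empty assignment is a section, and a union of sections is a section. A *splitting* is a pair of sections $(E,\bar E)$ with $E_\top\perp\bar E_\top$ and $(E_\pi,\bar E_\pi)\equiv\pi$ for all $\pi$.

The motivating example is a long sequence of independent copies of $\omega$, where a section records the values at a subset of the positions.

The first lemma is a quantitative double Markov property, in the spirit of [30].

**Lemma A1.** *(Erasure loses information): Let $W$ be a section, and let $z$ be a set of elements with $z\perp\top\mid R,W_\top$. Then, for $j=0,1$,*

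$$I(z;R\mid W_\top)\le10\,I(z;\top\mid B^j,W_\top).$$

**Proof.** By symmetry, take $j=1$. Put $\delta(\pi)=I(z;\top|\pi,W_\top)$ and $\eta=\delta(B^1)$. Refining $\pi$ cannot increase $\delta(\pi)$, and $\delta(R)=0$.

Suppose that $\pi$ and $\sigma$ refine $\rho$, that $\pi\vee\sigma=\top$, and that $\pi\perp\sigma\mid\rho$. Since $W_\top\equiv(W_\pi,W_\sigma)$, the independence persists given $W_\top$. Hence

$$\delta(\rho)=I(z;\sigma|\rho,W_\top)+\delta(\sigma)\le I(z;\sigma|\pi,W_\top)+\delta(\sigma)=\delta(\pi)+\delta(\sigma). \tag{A1}$$

Write $\delta[J]$ for the value of $\delta$ on the partition with one block $J$ and singletons elsewhere. Applying (A1) one block at a time gives $\delta(\pi)\le\sum_{J\in\pi}\delta[J]$. For distinct points $a,b,c,d$, apply (A1) to the pairings $ab|cd$ and $bc|da$. This gives

$$\delta[a,c]\le\delta[a,b,c,d]\le\delta[a,b]+\delta[b,c]+\delta[c,d]+\delta[d,a].$$

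A pair of points with equal $r$ has value $0$. A pair within $\{t=0\}$ has value at most $\eta$. The cycle $(01s,\,000,\,10s',\,001)$ therefore gives $\delta[01s,10s']\le2\eta$ for all $s,s'$. The cycle $(01s,\,100,\,11s,\,101)$ then gives $\delta[01s,11s]\le4\eta$.

Summing over the four blocks of $T\vee S$ yields $\delta(T\vee S)\le10\eta$. A last application of (A1), to $R$ and $T\vee S$ with $\rho$ trivial, gives $I(z;\top|W_\top)\le10\eta$. □

**Lemma A2.** *(A splitting remains independent given a section): If $(E,\bar E)$ is a splitting and $W$ is a section, then $E_R\perp\bar E_R\mid W_R$.*

**Proof.** Given $T$, every section satisfies $W_R\equiv(W_{B^0},W_{B^1})$. Since $R\perp T$ and $B^0\perp B^1\mid T$,

$$I(E_R;\bar E_R|W_R)=I(E_R;\bar E_R|W_R,T)=g_0+g_1,\qquad g_j=I(E_{B^j};\bar E_{B^j}\mid W_{B^j},T).$$

Fix $j$, and put $B=B^j$, $B'=B^{1-j}$ and $z=\bar E_B$. The sets $E_T,\bar E_T,R$ are mutually independent. Also,

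$$E_T\preceq E_B\preceq(E_R,E_T),\qquad \bar E_T\preceq z\preceq(\bar E_R,\bar E_T).$$

We claim that

$$I(z;E_T|E_R,W_R)\overset{(a)}{=}0,\qquad I(z;E_R|E_B,W_R)\overset{(b)}{=}0,\qquad I(z;E_R|W_R)\overset{(c)}{=}g_j .$$

Equality (a) holds because $E_T\perp(\bar E_T,R)$.

For (b), the left side equals $I(\bar E_T;E_R|E_B,W_R)+I(z;E_R|E_B,W_R,T)$. The first term vanishes because $\bar E_T\perp(E_T,R)$. The second equals $I(\bar E_B;E_{B'}|E_B,W_B,W_{B'},T)$, which is at most $I(B;B'|T)=0$.

For (c), we may condition on $\bar E_T$, which is determined by $z$ and independent of $R$. We may then condition on $E_T$, which is independent of everything else involved. This gives $I(z;E_R|W_R,T)$, which equals $g_j$.

Now let $z'$ be a copy of $z$ over $(E_R,E_T,E_B,W_R)$. By (a), $z'$ is independent of all old elements given $(E_R,W_R)$. By (b), it is independent of them given $(E_B,W_R)$. In particular,

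$$z'\perp\top\mid R,W_\top\qquad\text{and}\qquad z'\perp\top\mid B,W_\top .$$

Lemma A1 gives $I(z';R|W_\top)=0$. Since $W_\top\equiv(W_R,W_{T\vee S})$ and $(T,S)\perp(R,z')$, it follows that $I(z';R|W_R)=0$. By (c), $g_j=0$. □

### B.2. From Entropies to Probabilities

A *probe* over a frame consists of an element $A$, called its *label*, and *masks* $A^a_\pi$, where $a$ ranges over a finite alphabet. We require that, conditionally on $A$:

* each $A^a$ is a section;
* the $A^a_\top$ are mutually independent;
* $(A^a_\pi)_a\equiv\pi$ for every $\pi$.

In $h_P$, every function $A$ of $(X,X',C)$ is the label of a probe. Its mask $A^a_\pi$ is the feature that equals $\pi(\omega)$ when $A=a$ and is blank otherwise. For the frame, we use the features whose only parent is $\omega$. For the masks of $X_i$, we use those whose parents are $X_i$ and $\omega$.

**Lemma A3.** *(Shadows): Let $A_1,\dots,A_k$ be probes over one frame, with $(A_1,\dots,A_k)\perp\top$. There are jointly distributed random variables $\hat A_1,\dots,\hat A_k$, called shadows, such that for all subsets $\mathcal B_l$ of their alphabets,*

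$$\Pr(\hat A_l\in\mathcal B_l\text{ for all }l)=H\big(R\mid A_1,\dots,A_k,\ (A^a_{l,R})_{l\le k,\ a\notin\mathcal B_l}\big). \tag{A2}$$

*The law of a subfamily of shadows does not depend on which other probes are present. For probes within one copy of $h_P$, it is the true law of the corresponding functions of $(X,X',C)$.*

**Proof.** The masks of a subfamily are determined by its labels and $\top$. The other labels are independent of $\top$ given those labels. Conditioning on them therefore changes no conditional entropy of the frame and of these masks. In particular, all the probe conditions hold given all the labels. We work under this conditioning.

The right side of (A2) is nonnegative, and it equals $1$ on the full box. To see that it is additive, split one $\mathcal B_l$ as $\mathcal B\sqcup\mathcal B'$. Let $W$ be the union of the sections whose masks appear in (A2). Let $E$ be the union of the $A_l^a$ with $a\in\mathcal B$, and $\bar E$ the union of those with $a\notin\mathcal B$. By Lemma A2,

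$$H(R|W_R)=H(R|W_R,\bar E_R)+H(R|W_R,E_R).$$

These two terms are the values of (A2) for $\mathcal B$ and $\mathcal B'$. Hence (A2) defines a probability law, and its marginals are consistent by the first paragraph.

In $h_P$, the listed masks reveal $R$ exactly when some label lies outside its set $\mathcal B_l$. This proves the last assertion. □

For the next two lemmas, fix a copy of $h_P$ inside the polymatroid. Call a finite family $\Lambda$ of probes over its frame *external* if the set of its labels is independent of $(X,X',C,\omega)$.

**Lemma A4.** *(The shadow of a coin is unpredictable): If $\Lambda$ is external, then for all $\lambda$ and $c$,*

$$\Pr(\hat\Lambda=\lambda,\ \hat C=c)\ge\tfrac1{10}\Pr(\hat\Lambda=\lambda).$$

**Proof.** Work conditionally on the labels of $\Lambda$. Let $E^l$ be the section of the $l$-th probe at the value $\lambda_l$, and $\bar E^l$ the union of its other sections. Let $p_k$ be the probability that the first $k$ shadows equal $\lambda_1,\dots,\lambda_k$.

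Call $z$ a *$k$-tracer for $R$* if:

* $I(z;R)\ge p_k$;
* $z$ is independent of the original elements given $R$, and also given any one of $E^1_R,\dots,E^k_R$.

*Step 1: an upper bound.* For a $k$-tracer $z$ and a section $W$ of original elements,

$$I(z;R|W_R)\le H(R\mid W_R,\bar E^1_R,\dots,\bar E^k_R). \tag{A3}$$

Indeed, let $W'$ be the union of $W,\bar E^1,\dots,\bar E^{l-1}$. Data processing and Lemma A2 give

$$I(z;\bar E^l_R|W'_R)\le I(E^l_R;\bar E^l_R|W'_R)=0 .$$

By the chain rule, all the $\bar E^l_R$ can be added to the conditioning without changing $I(z;R|W_R)$. This proves (A3).

By symmetry, the same definition and bound apply to $S$. Put $\Theta=R\oplus S$. For any section, $(W_R,W_\Theta)\equiv(W_S,W_\Theta)$, and each of these is an independent pair. Hence $H(W_R)=H(W_S)$, and (A2) also holds with $S$ in place of $R$.

*Step 2: tracers exist.* We use a device related to the tensor products with $U_{2,3}$ in [31]. For $k=0$, take $z=R$ or $z=S$. Given a $(k-1)$-tracer $z$ for $S$, put $y=(z,E^k_\Theta)$.

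For $l<k$, we have $E^l_S\preceq(\Theta,E^l_R)$. Therefore

$$I(y;R|E^l_R)\le I(\Theta;R|E^l_R)+I(z;R|\Theta,E^l_R)=0 .$$

For $l=k$, we have $E^k_\Theta\preceq(S,E^k_R)$ and $(z,S)\perp R$. Therefore

$$I(y;R|E^k_R)\le I(z,S;R|E^k_R)=0 .$$

Finally, $E^k_S\preceq(R,E^k_\Theta)$ and $\Theta\perp(z,S)$. Using (A3) for $S$, with $W=E^k$,

$$I(y;R)\ge I(z;E^k_S|E^k_\Theta)=I(z;S)-I(z;S|E^k_S)\ge p_{k-1}-(p_{k-1}-p_k)=p_k .$$

A copy of $y$ over $(R,E^1_R,\dots,E^k_R)$ is thus a $k$-tracer for $R$. Exchanging $R$ and $S$ completes the induction.

*Step 3.* Take a tracer $z$ for $R$ and the whole family $\Lambda$. The features of $(R,C,S)$ form a second frame, with $C$ in the role of $T$. In this frame, $B^j\equiv(C,C^j_R)$. Lemma A1, with the empty section, gives

$$\Pr(\hat\Lambda=\lambda)\le I(z;R)\le10\,I(z;R\mid C,C^j_R).$$

The independence properties of $z$ persist given $C$. So (A3) applies conditionally on $C$, with $W=C^j$. By (A2), it bounds the last information term by $\Pr(\hat\Lambda=\lambda,\hat C\ne j)$. Take $j=1-c$. □

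The next proof uses an information increment, as in correlation rounding [32].

**Lemma A5.** *(Independence passes to shadows): If $\Lambda$ is external, then $\hat X$ and $\hat\Lambda$ are independent.*

**Proof.** Let $\widetilde X$ equal $X$ if $C=0$, and $X'$ otherwise. Under the true law, each of the following is an independent pair:

$$(X,\ X'),\qquad((X,X'),\ C),\qquad(\widetilde X,\ C). \tag{A4}$$

Fix $\varepsilon>0$, and suppose that one of these pairs $(A,B)$ has $I(\hat A;\hat B|\hat\Lambda)>\varepsilon$. Copy the probe $A$ over the frame, the probe $B$ and the probes of $\Lambda$, with all masks included. Call the copy $A^*$.

The label $A$ is independent of this base, so the label $A^*$ is independent of all old elements. Hence $(\Lambda,A^*)$ is external. By (A2), $(\hat A^*,\hat B,\hat\Lambda)$ has the law of $(\hat A,\hat B,\hat\Lambda)$. Since $\hat B$ is a function of $(\hat X,\hat X',\hat C)$, adding $A^*$ to $\Lambda$ increases $I(\hat X,\hat X',\hat C;\hat\Lambda)$ by more than $\varepsilon$.

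This information is bounded. After finitely many steps, we reach an external family $\Lambda'\supseteq\Lambda$ for which all three pairs satisfy $I(\hat A;\hat B|\hat\Lambda')\le\varepsilon$.

Condition on a value of $\hat\Lambda'$. Let $q,q'$ be the conditional laws of $\hat X,\hat X'$. For the three pairs in (A4), let $d_1,d_2,d_3$ be the $\ell_1$ distances between the conditional law of their shadows and the product of its marginals. Pinsker's inequality gives $\mathbb E\,d_i\le\sqrt{2\varepsilon}$.

By Lemma A4, each value of $\hat C$ has conditional probability at least $1/10$. Let $q_0$ be the conditional law of $\hat X$ given also $\hat C=0$, and $q_1$ that of $\hat X'$ given also $\hat C=1$. Then

$$\|q-q_0\|_1+\|q'-q_1\|_1\le10\,d_2,\qquad\|q_0-q_1\|_1\le10\,d_3 .$$

Unconditionally, $(\hat X,\hat X')$ has law $P\otimes P$. Therefore

$$\|P\|_2^2=\Pr(\hat X=\hat X')\ge\mathbb E\big[\langle q,q'\rangle-d_1\big]\ge\mathbb E\|q\|_2^2-21\sqrt{2\varepsilon}.$$

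Since $\mathbb E\,q=P$, this says that $\mathbb E\|q-P\|_2^2\le21\sqrt{2\varepsilon}$. By Jensen's inequality, the same bound holds when we condition only on $\hat\Lambda$. Let $\varepsilon\to0$. □

### B.3. Conclusion

If $P\in\mathcal M(N)$, a model with finite sources establishes both (a) and (b).

Conversely, assume (a) or (b). Let $N$ have sources $U_1,\dots,U_m$, and fix an integer $L$. We construct an almost entropic polymatroid containing a copy of $h_P$ for each $\mathbf a\in\{1,\dots,L\}^m$, with three properties.

1. All copies share $X'$, $C$, $\omega$ and the frame. The element $X_i^{\mathbf a}$ and its masks depend only on the coordinates of $\mathbf a$ that index sources of $X_i$.
2. The family of all $X^{\mathbf a}$ is independent of $(X',C,\omega)$.
3. $X^{\mathbf a}\perp X^{\mathbf b}$ whenever $\mathbf a$ and $\mathbf b$ differ in every coordinate.

*Under (a).* By separation, $h_P$ lies in the closed convex cone generated by the entropy vectors of models on $N^+$. Independent products of models add their entropy vectors, so $h_P$ is a limit of positive multiples of such vectors.

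In each approximating model, absorb the noise of the $X_i$ into their sources, and take $L$ independent copies of each source. Keep a single copy of all other noise. Evaluate the model on the source copies selected by $\mathbf a$. The rescaled joint entropies of the resulting observed variables are bounded, by subadditivity. Any subsequential limit has properties 1–3.

*Under (b).* For $j=1,\dots,m$ in turn, consider $U_j$ together with all existing copies of its descendants. Make $L-1$ successive copies of this set over the elements that do not descend from $U_j$. That base is determined by the other roots, so each new copy of $U_j$ is independent of everything before it. All root copies are therefore mutually independent, and every element is determined by its root ancestors. Properties 1–3 follow.

In either case, Lemma A3 provides jointly distributed shadows $\hat X^{\mathbf a}=(\hat X^{\mathbf a}_1,\dots,\hat X_n^{\mathbf a})$, each with law $P$. By Lemma A5, $\hat X^{\mathbf a}$ and $\hat X^{\mathbf b}$ are independent when $\mathbf a$ and $\mathbf b$ differ in every coordinate.

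We finish with the sampling argument of [4]. For a fixed outcome of the shadows, let $\hat P$ be the law of $\hat X^{\mathbf a}$ for uniformly random $\mathbf a$. By property 1, $\hat P\in\mathcal M(N)$, with the coordinates of $\mathbf a$ as sources. At most a fraction $m/L$ of the pairs $(\mathbf a,\mathbf b)$ agree in some coordinate. Hence

$$\mathbb E\|\hat P-P\|_2^2=L^{-2m}\sum_{\mathbf a,\mathbf b}\Big[\Pr(\hat X^{\mathbf a}=\hat X^{\mathbf b})-\|P\|_2^2\Big]\le\frac mL .$$

Thus $P$ is within distance $\sqrt{m/L}$ of $\mathcal M(N)$ for every $L$. By Lemma 2, $P\in\mathcal M(N)$. □
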